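# When Is the Diffusion Reverse Step a Proximal Operator? One Exact Prior on Every Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask for which data distributions the reverse step of a diffusion model is exactly the proximal operator of the distribution's own negative log-density. ADMM-based guided diffusion substitutes one map for the other, and exactness is the condition under which its fixed points are stationary for the intended objective. For the last reverse step, with the weight prescribed by that method, we give a complete answer. No Gaussian is exact, but every bounded convex domain carries precisely one exact prior, and there are no others. Up to a factor depending only on the dimension, this prior is an explicit function of the Kähler–Einstein potential of the domain. Additionally, we show that rescaled exact priors approximate every distribution on the sphere, we locate the sharp weight below which the classification fails, and we determine which earlier reverse steps admit an exact prior.

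## 1. Introduction

Plug-and-play methods [1] run a splitting algorithm with a denoiser in place of the proximal operator of the prior. Zhang et al. [2] apply this idea to training-free guided diffusion. Their method, ADMMDiff, splits the objective $\log p(x)+\log c(x)$, where $c$ measures how well a condition is met, and handles the prior term with one reverse step of a diffusion model [3].

The substitution rests on their Proposition 1, which describes the reverse step as a first-order approximation of the proximal operator of $-\log p$ with parameter $\rho=\beta/(1-\beta)$. Gribonval [4] showed that a posterior mean under Gaussian noise is always the proximal operator of *some* penalty. That penalty is generally not $-\log p$, so the algorithm works with a different prior from the one on which the model was trained. This leaves a natural question: *for which priors is the substitution exact?*

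One expects the answer to be the Gaussians, and to our knowledge no other example has been given. We find a different answer. With the scaling and weight of [2], exactness of the last step says that a convex function is an eigenfunction of the Cramér transform with eigenvalue $1/\sqrt{1-\beta}$. Since this eigenvalue exceeds one, the equation behaves like a boundary value problem, in which the support can be prescribed and then determines the solution.

We prove that exact priors are in bijection with bounded convex domains (Theorem 1), identify their shape (Theorem 2), and show that they can imitate any normalized dataset (Theorem 3). We then treat small weights (Theorem 4) and earlier steps (Theorem 5). We assume exact scores and a prior with a density, but no smoothness or log-concavity.

## 2. Preliminary

### 2.1. Diffusion Model

Let $p:\mathbb R^d\to[0,\infty)$ be a probability density and let $f=-\log p$. For a schedule $\beta_t\in(0,1)$, put $\alpha_t=1-\beta_t$ and $\bar\alpha_t=\prod_{i\le t}\alpha_i$. Let $p_t$ be the density of $x_t=\sqrt{\bar\alpha_t}\,x_0+\sqrt{1-\bar\alpha_t}\,\epsilon$, where $x_0\sim p$ and $\epsilon\sim\mathcal N(0,I)$ are independent. The reverse step used in Algorithm 1 of [2] is

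$$R_t(y)=\frac1{\sqrt{\alpha_t}}\big(y+\beta_t\nabla\log p_t(y)\big).$$

By Tweedie's formula, the last step is $R_1(y)=\mathbb E[x_0\mid x_1=y]$.

### 2.2. Proximal Operator and ADMM

For a weight $\lambda>0$, define

$$\operatorname{prox}_{\lambda f}(y)=\arg\min_x\big\{\lambda f(x)+\tfrac12|x-y|^2\big\}.$$

We call a prior **exact** at step $t$ if, for some version of its density, $R_t(y)\in\operatorname{prox}_{\lambda f}(y)$ for every $y\in\mathbb R^d$.

Given a guidance loss $g=-\log c$, ADMM with the step $t$ held fixed reads

$$x\leftarrow R_t(z-\lambda\nu),\qquad z\leftarrow\operatorname{prox}_{\lambda g}(x+\lambda\nu),\qquad \nu\leftarrow\nu+(x-z)/\lambda.\tag{1}$$

The proximal updates in [2] use the weight $\lambda=\rho$, which we call the *prescribed weight*. The statement of their Proposition 1 has $1/\rho$ instead. We allow a general $\lambda$, so both readings are covered.

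### 2.3. Cramér Transform and Kähler–Einstein Potential

Let $\psi:\mathbb R^d\to(-\infty,\infty]$ be such that $\Lambda_\psi(\theta)=\log\int e^{\theta\cdot z-\psi(z)}dz$ is finite for every $\theta$. Its Cramér transform is the Legendre transform of $\Lambda_\psi$:

$$\mathcal C\psi(x)=\Lambda_\psi^*(x)=-\log\inf_\theta\int e^{\theta\cdot(z-x)-\psi(z)}\,dz.\tag{2}$$

The map $\mathcal C$ preserves order, and $\mathcal C(\psi+\ell)=\mathcal C\psi+\ell$ for affine $\ell$.

We use the following standard facts [5, Chapter 9]. Let $K$ be the interior of the convex hull of the support of $e^{-\psi}dz$, which we call its *domain*. Then $\nabla\Lambda_\psi$ is an analytic diffeomorphism from $\mathbb R^d$ onto $K$, with inverse $\nabla\mathcal C\psi$. Moreover, $\mathcal C\psi=+\infty$ outside $K$. This includes $\partial K$, because hyperplanes have zero mass.

A *body* is a nonempty bounded open convex set. Cheng and Yau [6] proved that every body $K$ carries a unique smooth convex function $F_K$ satisfying

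$$\det\nabla^2F_K=e^{2F_K}\ \text{ in }K,\qquad F_K\to\infty\ \text{ at }\partial K.\tag{3}$$

It is the potential of the complete Kähler–Einstein metric on $K+i\mathbb R^d$. We set $F_K=+\infty$ outside $K$, and write $V_K(x)=\operatorname{vol}\big(K\cap(2x-K)\big)$.

## 3. Exactness as a Fixed-Point Problem

Until Theorem 5, exactness refers to the last step. Write $\alpha=\alpha_1$, $\beta=\beta_1$, and

$$\rho=\frac\beta\alpha,\qquad \lambda_0=\frac\beta{\sqrt\alpha},\qquad \kappa=\frac{\lambda_0}\lambda,\qquad \psi=f+\frac{|x|^2}{2\rho}.$$

Bayes' rule gives $R_1(y)=\nabla\Lambda_\psi(y/\lambda_0)$, which is the unique minimizer of $\lambda_0\mathcal C\psi(x)-x\cdot y$. Hence $R_1=\operatorname{prox}_{\lambda\tilde f}$ for

$$\tilde f=\kappa\,\mathcal C\psi-\frac{|x|^2}{2\lambda}.$$

This is Gribonval's penalty [4] in our scaling. In terms of $\psi$, passing from $f$ to $\tilde f$ is the map

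$$\mathcal T\psi=\kappa\,\mathcal C\psi+\Big(\frac1\rho-\frac1\lambda\Big)\frac{|x|^2}2.$$

**Proposition 1.** *Let $p$ have domain $K$. The following are equivalent.*

1. *The prior $p$ is exact.*
2. *$\mathcal T\psi=\psi+\mathrm{const}$ almost everywhere.*
3. *Some version of $f$ is differentiable on $K$, and for every differentiable $g$, every fixed point of (1) with $t=1$ satisfies $\nabla f(x)+\nabla g(x)=0$.*

*Remarks.* At the prescribed weight the quadratic term in $\mathcal T$ vanishes, and $\mathcal T=\sqrt{1-\beta}\,\mathcal C$. This gives the eigenvalue problem described in the introduction. All proofs are in Appendix A.

## 4. Construction and Theoretical Analysis

**Classification.** Our main result covers every weight above $\lambda_0$, and in particular the prescribed weight $\rho=\lambda_0/\sqrt\alpha$. For such weights put

$$n=\frac{\kappa}{1-\kappa}=\frac{\lambda_0}{\lambda-\lambda_0}.$$

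**Theorem 1.** *Let $\lambda>\lambda_0$.*

*(a) Every body $K$ is the domain of an exact prior $p_K$. On $K$ this prior is positive and analytic, and $p_K/V_K^{\,n}$ lies between two positive constants.*

*(b) Let $p$ be any prior, with domain $K$. Suppose that $|f-\tilde f-c|\le\delta$ almost everywhere on $K$, for some constants $c$ and $\delta\ge0$. Then $K$ is bounded, and*

$$|\log p-\log p_K|\le2(n+1)\delta\quad\text{almost everywhere on }K.$$

*In particular, $K\mapsto p_K$ is a bijection from bodies onto exact priors.*

*Remarks.* The proof is constructive. Started from $-n\log V_K$, the iteration $\psi\leftarrow\mathcal T\psi$ converges uniformly on $K$, with error $O(\kappa^j)$ after $j$ steps.

Part (b) shows that for any prior with unbounded support, the penalty used by ADMM differs from the intended one by an unbounded amount.

The proof uses the values of $\lambda_0$ and $\rho$ only through the inequality $\lambda_0\le\rho$. It therefore also applies to the unscaled denoiser $\mathbb E[x_0\mid x_0+\sigma\epsilon=y]$, for which $\lambda_0=\rho=\sigma^2$, at every weight $\lambda>\sigma^2$.

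**Shape of the exact priors.** The constants in Theorem 1(a) depend on $\beta$. Replacing $V_K$ by $e^{-F_K}$ removes this dependence.

**Theorem 2.** *Let $\lambda=\rho$ and $\beta\le3/4$, so that $n=\sqrt\alpha/(1-\sqrt\alpha)\ge1$. For every body $K$ there is a number $c$ such that*

$$\sup_{x\in K}\Big|\log p_K(x)-\frac{|x|^2}{2\rho}+nF_K(x)-c\Big|\le C_d,$$

*where $C_d$ depends only on the dimension.*

*Remarks.* As $\beta\to0$ we have $\beta n\to2$. Thus $\beta\log p_K$ converges, modulo additive constants, to $|x|^2/2-2F_K$.

**Expressiveness.** Although the support determines an exact prior, varying the support gives considerable freedom.

**Theorem 3.** *Fix $\beta$ and let $\lambda=\rho$. For every probability measure $\mu$ on the unit sphere of $\mathbb R^d$, there are bodies $K_j$ and scales $L_j>0$ such that, for $X_j\sim p_{K_j}$, the law of $X_j/L_j$ converges weakly to $\mu$.*

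*Remarks.* Bounded data can be placed on a sphere by appending one coordinate. Every compactly supported law is therefore a limit of marginals of rescaled exact priors. We give no bound on the scales $L_j$.

**Sharpness of the threshold.** At and below $\lambda_0$, the role of the support is reversed.

**Theorem 4.** *(a) If $\lambda\le\lambda_0$, no exact prior has bounded support.*

*(b) If $\lambda<\lambda_0$, the Gaussian $\mathcal N\big(0,\frac{\lambda_0-\lambda}{1-\sqrt\alpha}I\big)$ is exact, and so are infinitely many non-Gaussian priors of full support.*

**Earlier reverse steps.** For $t\ge2$, a scalar inequality decides existence in every dimension.

**Theorem 5.** *Let $t\ge2$. Some prior is exact at step $t$ if and only if*

$$\sqrt{\lambda\bar\alpha_{t-1}}+\sqrt{(1-\sqrt{\alpha_t})(1-\bar\alpha_{t-1})}\le\sqrt{\beta_t/\sqrt{\alpha_t}},\tag{4}$$

*and in that case some Gaussian is exact. At the prescribed weight $\lambda=\beta_t/\alpha_t$, no prior is exact when $\bar\alpha_{t-1}>1/9$. The constant $1/9$ cannot be lowered.*

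*Remarks.* One could instead compare $R_t$ with the proximal operator of $-\log p_{t-1}$. But $R_t$ is the last step for the prior $p_{t-1}$, which has full support. By Theorem 1, that identity fails at the prescribed weight for every data distribution.

## 5. Examples

We take $\lambda=\rho$ in both examples.

### 5.1. Gaussian Priors

For $p=\mathcal N(0,sI)$, the proximal operator is $y\mapsto sy/(s+\rho)$, and $R_1$ is the same map multiplied by $1/\sqrt\alpha$. The two are close for small $\beta$, but never equal.

### 5.2. Cubes

For $K=(-L,L)^d$, the solution of (3) is $F_K(x)=-\sum_i\log\big(\frac{2L}\pi\cos\frac{\pi x_i}{2L}\big)$. By Theorem 2, up to normalization and a factor $e^{\pm C_d}$, the exact prior is

$$\prod_{i=1}^d e^{x_i^2/(2\rho)}\cos^n\Big(\frac{\pi x_i}{2L}\Big).$$

Products of exact priors are exact, so $p_K$ is itself a product by uniqueness. If $L>\pi/\sqrt2$, the limiting profile $x^2/2+2\log\cos(\pi x/2L)$ has a strict local minimum at zero. Hence, for small $\beta$, the prior $p_K$ has at least $2^d$ modes. Its reverse step nevertheless returns the global minimizer of every proximal subproblem.

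## 6. Related Works

### 6.1. Denoisers as Proximal Operators

The closest works are Gribonval [4] and Gribonval and Nikolova [7]. They construct the penalty $\tilde f$ and remark that, at the weight equal to the noise variance, it differs from $f$ outside the Gaussian case. Convergence results for plug-and-play methods with posterior-mean denoisers are accordingly stated for this implicit penalty [8, 9]. Pesme et al. [10] approximate the proximal operator of a smooth log-concave prior with many denoiser calls. Liang et al. [11] record that only a Gaussian prior admits one penalty for all noise levels. In a related direction, Letac et al. [12] show that a law whose exponential tilts are all symmetric is Gaussian.

These works either change the prior, approximate the operator, or single out Gaussians. We solve the equation $\tilde f=f+\mathrm{const}$ for a whole range of weights and obtain an infinite-dimensional family of non-Gaussian solutions.

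### 6.2. Barriers and Canonical Metrics

The Cramér transform of the uniform measure on a body is the entropic barrier of Bubeck and Eldan [13]. On cones, equation (3) defines Hildebrand's canonical barrier [14].

Our method is a real, Laplace-transform analogue of the Bergman kernel iterations of Donaldson [15] and Berman [16], whose fixed points approximate Kähler–Einstein metrics. The idea of combining a sup-norm contraction with a kernel expansion comes from that literature. The compactness of affinely normalized convex domains, used in Lemma 1, goes back to Frankel [17].

## 7. Conclusion and Future Work

We determined all priors for which the last reverse step is the proximal operator that ADMMDiff uses it to replace. There is one on each body, and its shape is governed by the Kähler–Einstein potential. For $\lambda\le\lambda_0$, and for the earlier steps satisfying (4), we have not classified the exact priors. It would also be useful to find the growth of $C_d$ in Theorem 2 and the scales needed in Theorem 3.

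## References

[1] S. Venkatakrishnan, C. Bouman, B. Wohlberg. Plug-and-play priors for model based reconstruction. GlobalSIP, 2013.

[2] Y. Zhang, Z. Liu, Z. Li, Z. Li, J. J. Clark, X. Si. Decoupling training-free guided diffusion by ADMM. arXiv:2411.12773.

[3] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[4] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? IEEE Trans. Signal Process. 59, 2011.

[5] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[6] S.-Y. Cheng, S.-T. Yau. The real Monge–Ampère equation and affine flat structures. Proc. 1980 Beijing Symposium on Differential Geometry and Differential Equations, 339–370, 1982.

[7] R. Gribonval, M. Nikolova. On Bayesian estimation and proximity operators. arXiv:1807.04021.

[8] X. Xu, Y. Sun, J. Liu, B. Wohlberg, U. Kamilov. Provable convergence of plug-and-play priors with MMSE denoisers. arXiv:2005.07685.

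[9] S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393.

[10] S. Pesme, G. Meanti, M. Arbel, J. Mairal. MAP estimation with denoisers: convergence rates and guarantees. arXiv:2507.15397.

[11] W. Liang, C. Wen, J. Lu. The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183.

[12] G. Letac, L. Mattner, M. Piccioni. The median of an exponential family and the normal law. arXiv:1708.03789.

[13] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

[14] R. Hildebrand. Canonical barriers on convex cones. Math. Oper. Res. 39, 2014.

[15] S. Donaldson. Some numerical results in complex differential geometry. Pure Appl. Math. Q. 5, 2009.

[16] R. Berman. Relative Kähler–Ricci flows and their quantization. Anal. PDE 6, 2013.

[17] S. Frankel. Applications of affine geometry to geometric function theory in several complex variables, I. Proc. Sympos. Pure Math. 52, 1991.

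[18] L. Caffarelli. A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity. Ann. of Math. 131, 129–134, 1990.

[19] L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. Ann. of Math. 131, 135–150, 1990.

[20] M. Crandall, P. Rabinowitz. Bifurcation from simple eigenvalues. J. Funct. Anal. 8, 1971.

## Appendix A. Theoretical Analysis

### A.1. Proof of Proposition 1

We start with an observation that is used again in A.7. Let $R=\nabla\Psi$ with $\Psi$ smooth and convex, and suppose that $R(y)\in\operatorname{prox}_{\lambda f}(y)$ for all $y$. Put $\phi=\lambda f+|x|^2/2$. Then $\phi^*(y)=y\cdot R(y)-\phi(R(y))$ is finite, and $R(y)\in\partial\phi^*(y)$. A convex function with a continuous selection of subgradients is differentiable, so $\phi^*=\Psi+\mathrm{const}$. Substituting back gives

$$\lambda f+|x|^2/2=\Psi^*+\mathrm{const}\quad\text{on the range of }R.\tag{5}$$

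For $R_1$, the range is $K$ and $\Psi^*=\lambda_0\mathcal C\psi$. Outside $K$, both $f$ and $\tilde f$ are infinite almost everywhere. Thus statement 1 implies statement 2. The converse holds because $R_1=\operatorname{prox}_{\lambda\tilde f}$.

A fixed point of (1) satisfies $x=z\in K$ and $\nabla g(x)=\nu=-\nabla\tilde f(x)$, so statement 2 implies statement 3. Conversely, given $x\in K$, take $g$ linear with gradient $\nu=-\nabla\tilde f(x)$. Then $(x,x,\nu)$ is a fixed point. Statement 3 therefore gives $\nabla f=\nabla\tilde f$ on $K$, which implies statement 2. ∎

### A.2. The Cramér Transform of the Kähler–Einstein Potential

In this subsection, $c$ and $C$ denote positive constants depending only on $d$, unless stated otherwise. We use two results of Caffarelli on convex Alexandrov solutions of $\det\nabla^2u=m$, where $m$ is locally bounded between positive constants.

- **Localization [18].** The set on which $u$ agrees with a supporting affine function is either a single point or has no extreme point inside the domain.
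- **Regularity [19].** Suppose that $u$ vanishes on the boundary of a convex set lying between two given balls, and that $m$ is Lipschitz. Then $u$ satisfies interior $C^{2,1/2}$ bounds depending only on $d$, the two radii, the distance to the boundary, and the bounds and Lipschitz constant of $m$.

**Lemma 1.** *Let $K$ be a body, $x\in K$ and $H=\nabla^2F_K(x)$. Then $|F_K(x)+\log V_K(x)|\le C$. Moreover, on $|h|\le c$ the function*

$$G(h)=F_K(x+H^{-1/2}h)-F_K(x)-\nabla F_K(x)\cdot H^{-1/2}h$$

*is finite, and its derivatives up to order four are bounded by $C$.*

*Proof.* **Step 1.** We normalize the body. Uniqueness in (3) gives

$$F_{AK+b}(Ax+b)=F_K(x)-\log|\det A|.\tag{6}$$

Hence affine changes of coordinates preserve $F_K+\log V_K$, and change $G$ only by an orthogonal map.

Take $x=0$. Choose $a_1,\dots,a_d$ in the polar set $K^\circ$ to maximize $|\det(a_1,\dots,a_d)|$, and change coordinates so that $a_i=e_i$. By maximality, $K^\circ\subset[-1,1]^d$. Therefore

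$$\{|z|_1<1\}\subset K\subset\{z:z_i<1\text{ for all }i\}.\tag{7}$$

In particular, $c\le V_K(0)\le C$.

**Step 2.** With $D(z)=\operatorname{dist}(z,\partial K)$, we claim that

$$-\log D(z)-C\log(2+|z|)\le F_K(z)\le C-d\log D(z).\tag{8}$$

If the difference $F-W$ of two smooth convex solutions of $\det\nabla^2u=e^{2u}$ attains its minimum at an interior point, then $\nabla^2F\succeq\nabla^2W$ there, so the minimum is nonnegative. Applying this to $F_B-F_K$, for balls $B$ centered at $z$ with $\bar B\subset K$, proves the upper bound.

For linearly independent $b_1,\dots,b_d\in K^\circ$ and $\varepsilon>0$, the function

$$W(z)=\log|\det(b_1,\dots,b_d)|-\sum_i\log(1+\varepsilon-b_i\cdot z)$$

solves the same equation near $\bar K$, so $F_K\ge W$. Given $z$, choose $b\in K^\circ$ with $1-b\cdot z=|b|D(z)$, and choose $j$ with $|b\cdot e_j|\ge|b|/\sqrt d$. Using the vectors $b$ and $e_i$ for $i\ne j$, and letting $\varepsilon\to0$, proves the lower bound.

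By (7) and (8), $|F_K(0)|\le C$. This proves the first assertion.

**Step 3.** Let $K_j$ be any sequence of bodies satisfying (7). Along a subsequence, they converge locally in the Hausdorff sense to an open convex set $K_\infty$. By (7), $K_\infty$ contains no line. By (8), along a further subsequence, $F_{K_j}$ converges locally uniformly on $K_\infty$ to a convex function $F_\infty$, and $\nabla F_{K_j}(0)$ converges.

The limit solves $\det\nabla^2F_\infty=e^{2F_\infty}$ in the Alexandrov sense, and tends to infinity at every boundary point of $K_\infty$. Its contact set with any supporting affine function is thus a closed convex subset of $\mathbb R^d$ that lies in $K_\infty$ and contains no line. Such a set has an extreme point, so by localization it is a single point.

Consequently, for some $\eta>0$ and all large $j$, the sections

$$\{z:F_{K_j}(z)<F_{K_j}(0)+\nabla F_{K_j}(0)\cdot z+\eta\}$$

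lie in the ball of radius $1/(2\sqrt d)$ about zero. On that ball the $F_{K_j}$ are uniformly bounded and Lipschitz, by (8) and convexity. The sections therefore also contain a fixed ball about zero.

The regularity theorem now bounds $F_{K_j}$ in $C^{2,1/2}$ on a smaller fixed ball. The equation then bounds the Hessians from below, and Schauder estimates give $C^4$ bounds. Every sequence of normalized bodies thus has a subsequence with uniform bounds on a uniform ball. It follows that the bounds and the radius can be chosen to depend only on $d$. ∎

**Lemma 2.** *For every $n>0$ there is a finite $E(d,n)$ such that, on every body $K$,*

$$\Big|\mathcal C(nF_K)-(n+1)F_K-\frac d2\log\frac n{2\pi}\Big|\le E(d,n).$$

*For $n\ge1$ one may take $E(d,n)=C/n$.*

*Proof.* Substitute $z=x+H^{-1/2}w/\sqrt n$ in (2), and use $\frac12\log\det H=F_K(x)$. This gives

$$\mathcal C(nF_K)(x)=(n+1)F_K(x)+\frac d2\log n-\log J,\qquad J=\inf_\xi\int e^{\xi\cdot w-nG(w/\sqrt n)}dw.$$

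On $B=\{|w|\le c\sqrt n\}$, write $nG(w/\sqrt n)=|w|^2/2+P(w)+Q(w)$, with $P$ even and $Q$ odd. Lemma 1 gives

$$|P|\le C|w|^4/n,\qquad |Q|\le C|w|^3/\sqrt n.$$

After decreasing $c$, both are also at most $|w|^2/8$. Convexity then gives $G(h)\ge c|h|/4$ for $|h|\ge c$.

For the lower bound on $J$, pair $w$ with $-w$. For every $\xi$, the integral is at least

$$\int_Be^{-|w|^2/2-P}\cosh(\xi\cdot w-Q)\,dw\ge\int_Be^{-|w|^2/2-P}\,dw.$$

The right side is at least $\int_Be^{-|w|^2}dw$. It is also at least $(2\pi)^{d/2}-C/n$, since $e^{-P}\ge1-|P|$.

For the upper bound, take $\xi=0$. On $B$,

$$e^{-P}\cosh Q\le1+\frac Cn\big(|w|^4+|w|^6\big)e^{|w|^2/4}.$$

Hence

$$J\le(2\pi)^{d/2}+\frac Cn+n^{d/2}\int_{|h|>c}e^{-nc|h|/4}\,dh.$$

The last term is finite, and is at most $C/n$ when $n\ge1$. Taking logarithms proves both assertions. ∎

### A.3. Proof of Theorem 1

For $\lambda\ne\lambda_0$, define

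$$q=\frac{1/\rho-1/\lambda}{1-\kappa}=\frac1\rho+\frac{1-\lambda_0/\rho}{\lambda_0-\lambda},\qquad\text{so that}\qquad \mathcal T\psi=\kappa\,\mathcal C\psi+(1-\kappa)\,q\frac{|x|^2}2.\tag{9}$$

In this subsection $\kappa<1$, $n+1=1/(1-\kappa)$ and $q\le1/\rho$.

**Step 1.** We first prove a comparison principle. Suppose that $u\le\mathcal Tu+\delta_1$, that $\mathcal Tv\le v+\delta_2$, and that $u\le v+M$ for some finite $M$, all on $\mathbb R^d$. Since $\mathcal T$ preserves order and $\mathcal T(v+M)=\mathcal Tv+\kappa M$, we may replace $M$ by $\kappa M+\delta_1+\delta_2$. Iterating gives

$$u\le v+(n+1)(\delta_1+\delta_2).\tag{10}$$

**Step 2.** Next we construct approximate fixed points. For a body $U$, put $v_U=nF_U+q|x|^2/2$. On $U$, the quadratic term is within $|q|(\operatorname{diam}U)^2/2$ of an affine function. Lemma 2 and the identity $\kappa(n+1)=n$ therefore give

$$|\mathcal Tv_U-v_U|\le E(d,n)+|q|(\operatorname{diam}U)^2\quad\text{on }U.\tag{11}$$

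Both $v_U$ and $\mathcal Tv_U$ are infinite outside $U$.

**Step 3.** We prove (a). Consider the Borel functions that are infinite outside $K$ and at bounded distance from $v_K$ on $K$. They form a complete metric space under the sup distance. By (11), $\mathcal T$ maps this space to itself, and it is a $\kappa$-contraction.

Let $\psi_K$ be its fixed point, and set

$$p_K\propto\exp\big(|x|^2/(2\rho)-\psi_K\big).$$

By Lemma 1, this function is comparable to $V_K^{\,n}$, so it can be normalized. It is analytic on $K$ because $\psi_K=\mathcal T\psi_K$, and it is exact by Proposition 1.

**Step 4.** Under the hypothesis of (b), we show that $K$ is bounded. After changing $\psi$ on a null set and adding a constant, we may assume that

$$\mathcal T\psi-\delta\le\psi\le\mathcal T\psi+\delta\quad\text{on }\mathbb R^d.$$

Thus $\psi$ is infinite outside $K$, locally bounded on $K$, and bounded below on bounded sets.

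If $U$ is a body with $\bar U\subset K$, then $\psi\le v_U+M$ for some finite $M$. By (10) and (11),

$$\psi\le v_U+(n+1)\big(\delta+E(d,n)+|q|(\operatorname{diam}U)^2\big).\tag{12}$$

An unbounded open convex set contains infinitely many disjoint translates of a closed ball. If $K$ were unbounded, we could apply (12) to each of them. Since $q\le1/\rho$, the function $\psi-|x|^2/(2\rho)$ would be bounded above by a single constant on all the concentric balls of half the radius. This contradicts $\int p=1$.

**Step 5.** Let $K_s$ be the dilate of $K$ by the factor $s$ about a fixed interior point. By (6), $v_{K_s}\to v_K$ pointwise on $K$ as $s\to1$. Taking $U=K_s$ in (12) and letting $s\uparrow1$ shows that $\psi-v_K$ is bounded above on $K$.

For $1<s\le2$, the function $v_{K_s}$ is bounded on $K$, so $v_{K_s}\le\psi+M_s$ for some finite $M_s$. By (10) and (11), $M_s$ can be replaced by a constant independent of $s$. Letting $s\downarrow1$ shows that $\psi-v_K$ is bounded below on $K$.

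Hence $\psi-\psi_K$ is bounded on $K$. Applying (10) in both directions gives $|\psi-\psi_K|\le(n+1)\delta$. Normalizing the two densities at most doubles this bound, which proves (b). The bijection follows from the case $\delta=0$ and Proposition 1. ∎

### A.4. Proof of Theorem 2

Here $\mathcal T=\kappa\mathcal C$. Put $v=nF_K+\frac{nd}2\log\frac n{2\pi}$. By Lemma 2, $|\mathcal Tv-v|\le\kappa C_d/n$ on $K$. The contraction property then gives

$$\sup_K|\psi_K-v|\le\frac{\kappa C_d}{n(1-\kappa)}=C_d.\qquad∎$$

### A.5. Proof of Theorem 3

Consider the measures $\mu=\sum_{i=1}^mw_i\delta_{u_i}$ in which all $w_i>0$ and the $u_i$ are distinct unit vectors whose convex hull contains zero in its interior. They are weakly dense, so it suffices to treat them. Fix $\varepsilon>0$. For $r\in[1,1+\varepsilon]^m$, let $K(r)$ be the interior of the convex hull of the points $r_iu_i$, and let $\bar r=\max_ir_i$.

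**Step 1.** We show continuity in $r$. Since $\mathcal T=\kappa\mathcal C$, a change of variables and uniqueness of the fixed point give

$$\psi_{sK}(x)=\psi_K(x/s)-nd\log s.$$

In particular, $\int e^{-\psi_{sK}}=s^{(n+1)d}\int e^{-\psi_K}$. By (10), $\bar K\subset K'$ implies $\psi_{K'}\le\psi_K$. Placing $K(r')$ between two nearby dilates of $K(r)$ therefore shows that $r\mapsto e^{-\psi_{K(r)}}$ is continuous in $L^1$.

If $X\sim p_{LK(r)}$, the law $\pi_{L,r}$ of $X/L$ has density proportional to

$$\exp\big(L^2|x|^2/(2\rho)-\psi_{K(r)}(x)\big).$$

**Step 2.** We locate the mass of $\pi_{L,r}$. The cones $S_i=\{x:x\cdot u_i\ge x\cdot u_j\text{ for all }j\}$ partition space up to a null set. Choose $0<\eta<\min(\varepsilon,\min_iw_i)$ so that the closed ball of radius $\eta$ about $r_iu_i$ lies in the interior of $S_i$, for every $r$ and $i$.

The integral of $e^{-\psi_{K(r)}}$ over $\{\bar r^2-|x|^2<\eta^2/2\}$ is positive and continuous in $r$, hence bounded below. The total integral is bounded above. So for all large $L$, uniformly in $r$,

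$$\pi_{L,r}\big(\bar r^2-|x|^2>\eta^2\big)\le\eta.$$

For a convex combination $x=\sum_i\theta_ir_iu_i$, we have the identity

$$\bar r^2-|x|^2=\sum_i\theta_i\big(|x-r_iu_i|^2+\bar r^2-r_i^2\big).$$

Thus, outside a set of mass at most $\eta$, the point $x$ lies within $\eta$ of some $r_iu_i$ with $\bar r^2-r_i^2\le\eta^2$. In particular,

$$r_i=1\text{ and }\bar r=1+\varepsilon\quad\Longrightarrow\quad\pi_{L,r}(S_i)\le\eta<w_i.\tag{13}$$

**Step 3.** We adjust the weights. Fix such an $L$. Replace each $r_i$ by the projection of $r_i+w_i-\pi_{L,r}(S_i)$ onto $[1,1+\varepsilon]$. This defines a continuous map of the cube to itself, which has a fixed point $r$ by Brouwer's theorem.

Suppose that the masses $\pi_{L,r}(S_i)$ are not all equal to $w_i$. Then some index $i$ has too much mass and some index $j$ has too little. At a fixed point this forces $r_i=1$ and $r_j=1+\varepsilon$, contradicting (13).

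Hence $\pi_{L,r}(S_i)=w_i$ for every $i$. Apart from a total mass of at most $\varepsilon$, the mass in each $S_i$ lies within $2\varepsilon$ of $u_i$. Letting $\varepsilon\to0$ completes the proof. ∎

### A.6. Proof of Theorem 4

**Part (a).** Suppose that $\kappa\ge1$ and that $p$ is exact with bounded domain $K$. Then $\psi-\kappa\mathcal C\psi$ is essentially bounded on $K$. Since $\mathcal C\psi\ge-\Lambda_\psi(0)$, there is an $M$ with $\mathcal C\psi-\psi\le M$ almost everywhere on $K$. Every tilted probability density therefore satisfies

$$e^{\theta\cdot z-\Lambda_\psi(\theta)-\psi(z)}\le e^{\mathcal C\psi(z)-\psi(z)}\le e^M.$$

Fix a supporting hyperplane of $K$. A sufficiently thin slab along it has mass at most $1/2$ under all these densities, so their means stay a fixed distance from the hyperplane. But their means $\nabla\Lambda_\psi(\theta)$ fill $K$, which is a contradiction.

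**Part (b).** Products of exact priors are exact, so we may take $d=1$. Now $\kappa>1$, and (9) gives

$$q-\frac1\rho=\frac{1-\sqrt\alpha}{\lambda_0-\lambda}>0.$$

We look for $\psi(x)=qx^2/2+u(\sqrt{sq}\,x)$, where $s>0$ and $u$ is continuous, even and $2\pi$-periodic. Let $\gamma_s$ be the density of $\mathcal N(0,s)$. By (2),

$$\mathcal C\psi(x)=\frac{qx^2}2+\Phi(s,u)(\sqrt{sq}\,x)+\mathrm{const},\qquad \Phi(s,u)(\xi)=-\log\inf_\theta\int e^{\theta h-u(\xi+h)}\gamma_s(h)\,dh.$$

By Proposition 1, every zero of $\Gamma(s,u)=\kappa\Phi(s,u)-u$ yields an exact prior

$$p(x)\propto\exp\big(-(q-1/\rho)x^2/2-u(\sqrt{sq}\,x)\big).$$

The zero $u=0$ gives the stated Gaussian.

The minimizing $\theta$, viewed as a continuous periodic function of $\xi$, solves

$$\int h\,e^{\theta(\xi)h-u(\xi+h)}\gamma_s(h)\,dh=0.$$

The left side is smooth in $(s,u,\theta)$ for the sup norm, and its $\theta$-derivative at $u=\theta=0$ is $s$ times the identity. By the implicit function theorem, $\Gamma$ is smooth near $u=0$. It preserves evenness, and

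$$D_u\Gamma(s,0)v=\kappa\,\gamma_s*v-v.$$

This operator is Fredholm of index zero, since convolution with $\gamma_s$ is compact. It multiplies $\cos j\xi$ by $\kappa e^{-j^2s/2}-1$. At $s_0=2\log\kappa$, its kernel is therefore spanned by $\cos\xi$, and its range consists of the functions orthogonal to $\cos\xi$. The mixed derivative $\partial_sD_u\Gamma(s_0,0)\cos\xi=-\frac12\cos\xi$ is not in that range.

These are the hypotheses of the Crandall–Rabinowitz theorem [20]: a trivial branch of zeros, a one-dimensional kernel, a range of codimension one, and a mixed derivative outside the range. The theorem gives a curve of zeros $\big(s(\varepsilon),\,\varepsilon\cos\xi+o(\varepsilon)\big)$ with $s(0)=s_0$. For small $\varepsilon\ne0$, these yield non-Gaussian exact priors of full support. ∎

### A.7. Proof of Theorem 5

Write $a=\bar\alpha_{t-1}\in(0,1)$ and $b=\beta_t/\sqrt{\alpha_t}$.

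**Step 1.** We begin with Gaussian priors. For $\mathcal N(0,sI)$ we have $R_t(y)=r(s)y$, where

$$r(s)=\frac1{\sqrt{\alpha_t}}\Big(1-\frac{\beta_t}{\bar\alpha_ts+1-\bar\alpha_t}\Big),\qquad \frac1{r(s)}=\sqrt{\alpha_t}+\frac b{as+1-a}.$$

This prior is exact precisely when $1+\lambda/s=1/r(s)$, that is, when

$$w(s):=\frac b{as+1-a}-\frac\lambda s=1-\sqrt{\alpha_t}.$$

We have $w(s)\to-\infty$ as $s\downarrow0$. Differentiation gives

$$\sup_{s>0}w(s)=\frac{(\sqrt b-\sqrt{a\lambda})_+^2}{1-a},$$

and the supremum is attained when it is positive. Thus (4) holds if and only if $w(s)\ge1-\sqrt{\alpha_t}$ for some $s>0$. In that case the intermediate value theorem gives an exact Gaussian.

**Step 2.** Now let $p$ be any prior that is exact at step $t$. For every prior, $\nabla^2\log p_t\succeq-I/(1-\bar\alpha_t)$, so $\nabla R_t\succeq r(0)I$, and $r(0)>0$ because $t\ge2$. Hence $R_t$ is the gradient of a smooth strongly convex function, and is a diffeomorphism of $\mathbb R^d$. By (5), $f$ is smooth and

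$$I+\lambda\nabla^2f(R_t(y))=\nabla R_t(y)^{-1}.\tag{14}$$

The supremum over $x$ of the largest eigenvalue of $\nabla^2f(x)$ is therefore finite. It is also positive, since $e^{-f}$ cannot be integrable for a concave $f$. Denote it by $1/s$.

Then $p$ is the density of $\mathcal N(0,sI)$ multiplied by $e^u$, with $u$ convex. Consequently, $p_t(y)$ is the density of $\mathcal N\big(0,(\bar\alpha_ts+1-\bar\alpha_t)I\big)$ multiplied by $\mathbb E\,e^{u(c_1y+c_2\epsilon)}$, for some constants $c_1$ and $c_2$. The last factor is log-convex in $y$ by Hölder's inequality, so $\nabla R_t\succeq r(s)I$.

Taking the supremum in (14) gives $1+\lambda/s\le1/r(s)$. This says that $w(s)\ge1-\sqrt{\alpha_t}$, and (4) follows from Step 1.

**Step 3.** Finally, let $\lambda=\beta_t/\alpha_t$ and put $z=\alpha_t^{-1/4}>1$. Dividing (4) by $\sqrt b$ turns it into

$$z\sqrt a+\sqrt{\frac{1-a}{1+z^2}}\le1.$$

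The left side is concave in $a$ and exceeds one at $a=1$. At $a=1/9$ it equals $\frac13\big(z+\sqrt{8/(1+z^2)}\big)$. This is at least one, because $\sqrt{8/(1+z^2)}$ is convex for $z\ge1$ and has the tangent $3-z$ at $z=1$. Hence (4) fails for every $a>1/9$.

For $a<1/9$, we have $\sqrt a+\sqrt{(1-a)/2}<1$, so (4) holds once $\beta_t$ is small enough. ∎
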